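# Collapse Time and Exact Learning-Rate Conditions for Gaussian Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

*PGPE* (policy gradients with parameter-based exploration) learns the standard deviations of its Gaussian prior by gradient ascent. This drives them toward zero, where the variance of gradient estimates diverges. We ask how long the method can stay near an optimal policy, and how the answer depends on the way a negative standard deviation is repaired. Consider noisy returns, a nondegenerate maximum, learning rate $\varepsilon$ and sample size $N$. We first prove that the mean time to collapse has exact order $N^{1/4}\varepsilon^{-5/4}\log(1/\varepsilon)$ if negative values are reflected. Restarting them at a small positive level gives $N^{1/4}\varepsilon^{-3/2}\log(N/\varepsilon)$, and no repair of negative values does better. We then derive necessary and sufficient conditions for local convergence. For learning rates $k^{-\alpha}$, the classical condition $\alpha>1/2$ becomes $\alpha>4/5$ under reflection and $\alpha>2/3$ under the best repair. Finally, we show that REINFORCE obeys the same laws. Neither the optimal baseline nor symmetric sampling changes the exponents.

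## 1 Introduction

*Policy gradient* methods in reinforcement learning improve a parameterized policy by following sampled gradients of the expected return. *REINFORCE* [13] obtains these gradients by perturbing actions, and *PGPE* [11] by perturbing the parameter of a deterministic policy. In both methods, the standard deviation of the perturbation can itself be learned.

Zhao, Hachiya, Niu and Sugiyama [14] bounded the variance of the PGPE estimate by a multiple of $B/N$, where $B=\sum_i\tau_i^{-2}$ and the $\tau_i$ are the standard deviations. They also derived the optimal baseline. Their analysis concerns a fixed parameter. However, gradient ascent moves toward $\boldsymbol\tau=\mathbf 0$, where $B$ is infinite. A footnote to their experiments says that a deviation parameter which turns negative is reset to $0.05$. We show that this implementation detail determines which learning rates are usable.

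The underlying instability is known qualitatively. Wierstra et al. [12, Section 2.2] described how a small standard deviation causes an overshooting update, and argued that smaller learning rates or larger samples merely postpone it. Han and Yang [3, Theorem 4] showed that the next iterate leaves any given ball with positive probability once the standard deviation is small enough. Neither work determines how often such small values occur. Positive convergence results use a prescribed exploration schedule or a suitable reparameterization [7], or entropy regularization and projection [1].

For general stochastic approximation, the classical requirement is $\sum_k\varepsilon_k^2<\infty$ [9]. Other power conditions [8] and polynomial exit times [4] are known when the moments or tails of the noise are specified in advance. In our setting, the noise has all moments at every iterate, and the algorithm generates the heavy tails itself.

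This paper determines the rate of collapse up to constant factors, uniformly over monotone schedules of learning rates and sample sizes. This gives the mean time to collapse, an exact series test for local convergence, and an optimal repair rule. In particular, collapse can be avoided, but some Robbins–Monro schedules fail with probability one. The proofs use Lyapunov functions in the manner of the theory of near-critical random walks [6].

## 2 Policy Gradients with Learned Deviations

In this section, we specify the algorithms.

### 2.1 Problem Formulation

Consider a Markov decision problem with $\ell$-dimensional states, scalar actions and trajectory length $T$. Let $R$ be the discounted return of a trajectory. For the policy $a=\boldsymbol\theta^\top\boldsymbol s$, put $f(\boldsymbol\theta):=\mathbb E[R\mid\boldsymbol\theta]$.

PGPE draws $\boldsymbol\theta=\boldsymbol\eta+\boldsymbol\tau\odot\boldsymbol\xi$, where $\boldsymbol\xi$ is standard normal and $\odot$ is the element-wise product. It maximizes
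$$J(\boldsymbol\rho):=\mathbb E[f(\boldsymbol\eta+\boldsymbol\tau\odot\boldsymbol\xi)],\qquad\boldsymbol\rho=(\boldsymbol\eta,\boldsymbol\tau).$$

### 2.2 Review of the PGPE Algorithm

For a baseline $b$, define
$$X_i=(R-b)\xi_i,\qquad Y_i=(R-b)(\xi_i^2-1).$$
With *symmetric sampling* [11, 14], two independent roll-outs at $\boldsymbol\eta\pm\boldsymbol\tau\odot\boldsymbol\xi$ give returns $R^\pm$, and we use instead
$$X_i=\frac{R^+-R^-}{2}\,\xi_i,\qquad Y_i=\Big(\frac{R^++R^-}{2}-b\Big)(\xi_i^2-1).$$
In both cases $\mathbb E[X_i]=\tau_i\nabla_{\eta_i}J$ and $\mathbb E[Y_i]=\tau_i\nabla_{\tau_i}J$. Our results hold for both.

At iteration $k=0,1,\dots$, the algorithm draws $N_k\ge2$ independent samples and computes
$$\eta_{k+1,i}=\eta_{k,i}+\frac{\varepsilon_k}{N_k\tau_{k,i}}\sum_{n=1}^{N_k}X_i^n,\qquad
\tilde\tau_{k+1,i}=\tau_{k,i}+\frac{\varepsilon_k}{N_k\tau_{k,i}}\sum_{n=1}^{N_k}Y_i^n.$$
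The schedules are deterministic, with $\varepsilon_k>0$ non-increasing and $N_k$ non-decreasing.

The baseline $b_k$ may be any function of the past with $|b_k|\le\bar R$, where $\bar R$ is a bound on $|R|$. This includes the zero baseline, moving averages of earlier batches, and the exact optimal baseline of [14].

### 2.3 Repair of Negative Deviations

A *repair rule* keeps $\tau_{k+1,i}=\tilde\tau_{k+1,i}$ when this value is positive. Otherwise it substitutes a positive number, which may depend on everything observed so far. Two rules are of particular interest:

- **Reflection:** substitute $|\tilde\tau_{k+1,i}|$. The prior depends only on $\tau_i^2$, so this is equivalent to ignoring the sign.
- **Restart:** substitute a prescribed level $\tau_k^\circ$. The footnote of [14] uses a constant level.

## 3 Time to Collapse

In this section, we determine how long PGPE stays near a maximum. We make the following assumptions:

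**Assumption (A):** $f$ is twice continuously differentiable with bounded first and second derivatives. At a point $\boldsymbol\theta^*$, its gradient vanishes and its Hessian is negative definite.

**Assumption (B):** $|R|\le\bar R$, and given $\boldsymbol\theta$, the return has a density that is bounded uniformly in $\boldsymbol\theta$. On some interval $I$, this density is bounded below by a positive constant for all $\boldsymbol\theta$ near $\boldsymbol\theta^*$.

Assumption (B) says that returns are noisy. For example, it holds when independent uniform observation noise is added to a bounded return whose law is weakly continuous in $\boldsymbol\theta$.

Let $\boldsymbol\rho^*=(\boldsymbol\theta^*,\mathbf 0)$ and
$$U_d:=\{\boldsymbol\rho\in\mathbb R^{2\ell}:\|\boldsymbol\eta-\boldsymbol\theta^*\|\le d,\ \|\boldsymbol\tau\|_\infty\le d\}.$$
Fix any sufficiently small $\delta\in(0,1]$, and define the *collapse time*
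$$\zeta:=\inf\{k:\boldsymbol\rho_k\notin U_\delta\}.$$

Throughout, $\varepsilon_0\le\bar\varepsilon$ for a small constant $\bar\varepsilon$. The positive constants $\bar\varepsilon,c,C$ depend only on the environment and on $\delta$. They do not depend on the schedules, baseline, repair rule or initial point. The values of $c$ and $C$ may change from line to line.

By "restart" we always mean levels satisfying
$$(\varepsilon_k/N_k)^{1/8}\le\tau_k^\circ\le\delta/2 .$$
Define the *collapse rates*
$$q_k^{\rm reflect}:=\frac{\varepsilon_k^{5/4}}{N_k^{1/4}\log(1/\varepsilon_k)},\qquad
q_k^{\rm restart}:=\frac{\varepsilon_k^{3/2}}{N_k^{1/4}\log(N_k/\varepsilon_k)}.$$
When one of these two rules is used, $q_k$ denotes its rate.

We begin by showing that collapse occurs at least at these rates. All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions (A) and (B), every repair rule satisfies*
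$$\mathbb E\Big[\sum_{k<\zeta}q_k^{\rm restart}\Big]\le C.$$
*Under reflection, the same bound holds with $q_k^{\rm reflect}$.*

Next, we give the matching bound. Let $B_k=\sum_i\tau_{k,i}^{-2}$ and
$$e_0:=\varepsilon_0^2B_0/N_0+(\varepsilon_0/N_0)^{1/4}.$$

**Theorem 2.** *Under Assumptions (A) and (B), suppose that reflection or restart is used and $\boldsymbol\rho_0\in U_{\delta/2}$. Then, for every $n$,*
$$\mathbb P(\zeta\le n)\le C\Big(e_0+\sum_{k<n}q_k\Big).$$

For a fixed initial point, $e_0$ tends to zero with $\varepsilon_0$. For constant schedules, the two bounds lead to the following result:

**Theorem 3.** *In the setting of Theorem 2, let $\varepsilon_k=\varepsilon$ and $N_k=N$, and let $e_0$ be smaller than a suitable constant. Then, up to constant factors in both directions,*
$$\mathbb E[\zeta]\asymp\begin{cases}N^{1/4}\,\varepsilon^{-5/4}\log(1/\varepsilon)&\text{under reflection},\\[2pt] N^{1/4}\,\varepsilon^{-3/2}\log(N/\varepsilon)&\text{under restart}.\end{cases}$$
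*Moreover, for every $D\ge2\delta$,*
$$\mathbb P\Big(\max_{k\le\zeta}\|\boldsymbol\eta_{k+1}-\boldsymbol\eta_k\|>D\Big)\ge\frac cD .$$

Thus, dividing the variance of gradient estimates by $N$ lengthens the time to collapse only by a factor of about $N^{1/4}$. By Theorem 1, no repair rule outlasts restart by more than a constant factor.

The last inequality justifies the word "collapse". A single update throws the mean policy farther than $D$ with probability at least $c/D$, however small $\varepsilon$ is and however large $N$ is.

## 4 Convergence under Varying Schedules

In this section, we characterize the schedules that avoid collapse.

### 4.1 Necessary and Sufficient Conditions

**Theorem 4.** *Under Assumptions (A) and (B), let $\sum_k\varepsilon_k=\infty$.*

*(i) If $\sum_kq_k^{\rm restart}=\infty$, then under every repair rule and from every initial point, almost surely $\boldsymbol\rho_k\notin U_\delta$ for infinitely many $k$. Under reflection, this already holds if $\sum_kq_k^{\rm reflect}=\infty$.*

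*(ii) Suppose that reflection is used, or restart with $\tau_k^\circ\to0$. If $\sum_kq_k<\infty$ and $\boldsymbol\rho_0\in U_{\delta/2}$, then*
$$\mathbb P(\boldsymbol\rho_k\to\boldsymbol\rho^*)\ge1-C\Big(e_0+\sum_kq_k\Big).$$

The bound in (ii) tends to one when all learning rates are multiplied by a factor tending to zero. We then say that the method *converges locally*. In case (i), the probability of convergence is zero for every such factor. Hence $\sum_kq_k<\infty$ is the exact condition for local convergence.

The theorem also identifies an optimal rule. Restart at the shrinking level $\tau_k^\circ=(\varepsilon_k/N_k)^{1/8}$ converges locally whenever any repair rule does.

For $\varepsilon_k\asymp k^{-\alpha}$ and $N_k\asymp k^\beta$, with $0\le\alpha\le1$ and $\beta\ge0$, the conditions are
$$5\alpha+\beta>4\quad\text{(reflection)},\qquad 6\alpha+\beta>4\quad\text{(optimal rule)}.$$
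Both boundary cases fail. With a fixed sample size, the thresholds are $\alpha=4/5$ and $\alpha=2/3$. With a fixed learning rate, the threshold is $\beta=4$.

### 4.2 Comparison with REINFORCE

REINFORCE takes actions $a_t=\boldsymbol\mu^\top\boldsymbol s_t+\sigma\xi_t$. Its update has the form of Section 2.2 with a single deviation parameter $\sigma$ and
$$\boldsymbol X=(R-b)\sum_{t=1}^T\xi_t\boldsymbol s_t,\qquad Y=(R-b)\sum_{t=1}^T(\xi_t^2-1).$$
Let $\Phi(\boldsymbol\mu,\boldsymbol z)$ be the expected return under the actions $a_t=\boldsymbol\mu^\top\boldsymbol s_t+z_t$.

**Assumption (C):** The states are bounded, and $\Phi$ is twice continuously differentiable with bounded first and second derivatives. At $(\boldsymbol\mu^*,\mathbf 0)$, we have $\nabla_{\boldsymbol\mu}\Phi=\mathbf 0$, $\nabla^2_{\boldsymbol\mu}\Phi\prec0$ and $\operatorname{tr}\nabla_{\boldsymbol z}^2\Phi<0$. Assumption (B) holds with $(\boldsymbol\mu,\boldsymbol z)$ and $(\boldsymbol\mu^*,\mathbf 0)$ in place of $\boldsymbol\theta$ and $\boldsymbol\theta^*$.

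**Theorem 5.** *Under Assumption (C), Theorems 1, 2 and 4 and the formula for $\mathbb E[\zeta]$ in Theorem 3 hold for REINFORCE, with $\boldsymbol\rho=(\boldsymbol\mu,\sigma)$ and $B_k=\sigma_k^{-2}$.*

The variance advantage of PGPE studied in [14] can therefore affect the constants, but not the exponents or the series test.

## 5 Illustration

Let $T=\ell=1$ and $s_1=1$, let $s_2$ be uniform on $[0,1]$, and let the reward be $\exp(-a_1^2/2)+s_2$. Assumptions (A) and (B) hold with $\theta^*=0$ and $I=[1,3/2]$. Theorem 4 gives the following outcomes, with or without the optimal baseline.

| Schedule | Reflection | Optimal rule |
|---|---|---|
| $\varepsilon_k\asymp k^{-0.6}$, fixed $N$ | fails | fails |
| $\varepsilon_k\asymp k^{-0.75}$, fixed $N$ | fails | converges locally |
| $\varepsilon_k\asymp k^{-0.9}$, fixed $N$ | converges locally | converges locally |
| fixed $\varepsilon$, $N_k\asymp k^4$ | fails | fails |
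| fixed $\varepsilon$, $N_k\asymp k^5$ | converges locally | converges locally |

All five schedules satisfy $\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_k^2/N_k<\infty$.

The exponents have an informal explanation, which the proofs do not rely on. Put $h=\varepsilon/\sqrt N$. An update has noise of size $h/\tau$, which is comparable to $\tau$ when $\tau\approx\sqrt h$. From this level, the next value falls below $h$ with probability about $\sqrt h$, and the following update is macroscopic.

It remains to count visits to the level $\sqrt h$. After a restart, the descent takes about $\varepsilon^{-1}\log(N/\varepsilon)$ iterations and ends with a bounded number of visits. Under reflection, $\tau$ is typically of size $(\varepsilon/N)^{1/4}$, so the drift removes $\varepsilon(\varepsilon/N)^{1/4}$ per iteration. Each visit restores about $\sqrt h\log(1/\varepsilon)$ on average. These two counts give the two collapse rates.

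## 6 Conclusions

We determined the collapse rate of PGPE and REINFORCE near a nondegenerate maximum when the standard deviation is updated directly. This gave exact conditions for local convergence and showed that restarting is an optimal way to repair negative values.

The failure comes from small *positive* deviations, which no repair rule touches. Enforcing a floor $\tau_{k,i}\ge\underline\tau_k$, with $\underline\tau_k\le\delta/2$, is a different intervention. The argument for (9) below then bounds the collapse probability by $C\sum_k\varepsilon_k^2/(N_k\underline\tau_k^2)$, the classical Kiefer–Wolfowitz series [5].

Our results are local and require noisy returns. They do not cover natural gradients, logarithmic parameterizations, or baselines estimated from the current batch. The dependence of the constants on $T$ and $\ell$ remains open.

## Appendix

We first prove five lemmas. We write $\mathbb E_k$ for expectation given the history up to $\boldsymbol\rho_k$, and put $h_k=\varepsilon_k/\sqrt{N_k}$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

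### Drift and noise

**Lemma 1.** *There are constants $0<\lambda\le L$ such that $-L\tau_i\le\nabla_{\tau_i}J\le-\lambda\tau_i$ on $U_\delta$ for $\tau_i>0$. Let $V_d(\boldsymbol\rho)=\operatorname{dist}(\boldsymbol\rho,U_d)^2$. Under reflection, or under restart with $\tau_k^\circ\le d$, we have on $\{k<\zeta\}$*
$$\mathbb E_k[V_d(\boldsymbol\rho_{k+1})]\le(1-\lambda\varepsilon_k/2)V_d(\boldsymbol\rho_k)+Ch_k^2B_k.\tag{1}$$

*Proof.* The matrix $\nabla^2_{\boldsymbol\eta}J=\mathbb E[\nabla^2f(\boldsymbol\eta+\boldsymbol\tau\odot\boldsymbol\xi)]$ is continuous and is negative definite at $\boldsymbol\rho^*$. For small $\delta$, its eigenvalues on $U_\delta$ therefore lie in some interval $[-L,-\lambda]$. Gaussian integration by parts gives $\nabla_{\tau_i}J=\tau_i\nabla^2_{\eta_i}J$, which proves the first claim. From now on, $\bar\varepsilon\le1/(2L)$.

The map $\boldsymbol\tau\mapsto\nabla_{\boldsymbol\eta}J(\boldsymbol\theta^*,\boldsymbol\tau)$ vanishes at zero. So does its derivative, since $\mathbb E[\boldsymbol\xi]=\mathbf 0$. Hence, for small $\delta$, we have on $U_\delta$
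$$\|\boldsymbol\eta+\varepsilon_k\nabla_{\boldsymbol\eta}J-\boldsymbol\theta^*\|\le(1-\lambda\varepsilon_k)\|\boldsymbol\eta-\boldsymbol\theta^*\|+\tfrac12\lambda\varepsilon_k\|\boldsymbol\tau\|_\infty .$$

Write $V_d=x^2+\|\boldsymbol v\|^2$, where $x=(\|\boldsymbol\eta-\boldsymbol\theta^*\|-d)_+$ and $v_i=(|\tau_i|-d)_+$. After an exact gradient step, $x$ is at most $(1-\lambda\varepsilon_k)x+\frac12\lambda\varepsilon_k\|\boldsymbol v\|$, and $v_i$ is at most $(1-\lambda\varepsilon_k)v_i$. Thus $\sqrt{V_d}$ contracts by the factor $1-\lambda\varepsilon_k/2$.

The noise in the update is centered, with total variance at most $Ch_k^2B_k$, and $\nabla V_d$ is 2-Lipschitz. Finally, the repair does not increase $V_d$. ∎

**Lemma 2.** *Let $p_N$ be the density of $N^{-1/2}\sum_{n\le N}(Y_i^n-\mathbb E[Y_i])$. Uniformly in $N\ge2$, $\boldsymbol\rho$ and $|b|\le\bar R$,*
$$p_N(w)\le C(1+|w|)^{-8},$$
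*and the same bound holds for $X_i$. For $Y_i$ and $\boldsymbol\rho\in U_\delta$, we also have $p_N\ge c$ on a fixed interval $[-w_0,w_0]$.*

*Proof.* **One sample.** Both variables have the form $AS$, where $S$ is $\xi_i$ or $\xi_i^2-1$. Here $|A|\le2\bar R$, and $A$ has a bounded density given $\boldsymbol\xi$. Since $S$ has all moments and a bounded density near zero, the density of $AS$ at $z$ is at most
$$C\,\mathbb E\big[|S|^{-1};\,|S|\ge|z|/(2\bar R)\big]\le C|z|^{-1/4}(1+|z|)^{-10}.$$
The mean of $AS$ is bounded. Therefore $(1+|z|)^8p_1(z)$ has bounded $L^1$ and $L^2$ norms.

**Fourier inversion.** We follow the usual proof of the local limit theorem [2, Section XV.5], keeping track of uniformity. Let $\varphi$ be the characteristic function of $p_1$, so that $\int|\varphi|^2\le C$. The difference $Z$ of two independent samples has bounded density and bounded variance. In particular, the variance of $p_1$ lies in $[c,C]$.

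Choose a constant $K\ge1$ with $\mathbb P(|Z|\le K)\ge1/2$. For $t\ne0$ and $0<x<1$, consider those $z\in[-K,K]$ for which $tz$ is within $x\min(|t|,1)$ of $2\pi\mathbb Z$. This set has length at most $CKx$, so it has probability at most $1/4$ for a small constant $x$. Hence
$$1-|\varphi(t)|^2=\mathbb E[1-\cos tZ]\ge c\min(t^2,1).$$
It follows that $|\varphi(t/\sqrt N)|^N\le e^{-ct^2}$ for $|t|\le\sqrt N$, and that its integral over $|t|>\sqrt N$ is at most $C\sqrt N(1-c)^{N-2}$.

Fourier inversion gives $p_N\le C$ for all $N\ge2$. Since third moments are bounded, it also shows that $p_N$ approaches the normal density of the same variance as $N\to\infty$, uniformly in $w$, $\boldsymbol\rho$ and $b$.

**Decay.** For $N=2,3$, use $1+|x+y|\le(1+|x|)(1+|y|)$ and Young's convolution inequality. For $N\ge4$, split the normalized sum into two groups $W'+W''$ of nearly equal size. Each has bounded density and bounded eighth moment, so
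$$p_N(w)\le C\big(\mathbb P(|W'|\ge|w|/2)+\mathbb P(|W''|\ge|w|/2)\big)\le C(1+|w|)^{-8}.$$

**Lower bound.** The normal approximation handles all $N$ above a constant $N_0$. For smaller $N$, it suffices by convolution to bound $p_1$ below near zero.

If $\|\boldsymbol\xi\|_\infty\le2$ and $\delta$ is small, Assumption (B) bounds the conditional density of $A$ below on the middle half of $I-b$. This holds for both sampling schemes. That interval contains a subinterval of length $|I|/8$ on which $|A|\ge|I|/8$. The density of $\xi_i^2-1$ is bounded below on $[-1/2,1/2]$. Hence $Y_i$ has density at least $c$ on $[-|I|/16,|I|/16]$. Finally, $|\mathbb E[Y_i]|\le L\delta^2\le|I|/32$ for small $\delta$. ∎

### One deviation parameter during one epoch

Partition $\{0,\dots,n-1\}$ into consecutive *epochs*. An epoch that starts with values $(\varepsilon,N)$ continues as long as $\varepsilon_k>\varepsilon/2$ and $N_k<2N$. For this epoch, put
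$$h=\varepsilon/\sqrt N,\qquad\nu=\varepsilon/N,\qquad M=\varepsilon^{-1/4}.$$
The value of $\nu$ at least halves from each epoch to the next. Within an epoch,
$$\sqrt h\,M=\nu^{1/4},\quad\sqrt h\,M^2\le1,\quad q_k^{\rm reflect}\asymp\frac{\sqrt h}{M^3\log M},\quad q_k^{\rm restart}\asymp\frac{\sqrt h}{M^4\log(1/\nu)}.\tag{2}$$

Fix an epoch and a coordinate $i$. For an iteration $k<\zeta$ of the epoch, let $u,y,u'$ denote $\tau_{k,i},\tilde\tau_{k+1,i},\tau_{k+1,i}$ divided by $\sqrt h$. Lemma 1 gives
$$y=\bar u+W/u,\qquad\bar u=(1-\kappa\varepsilon)u\in[u/2,u],$$
where $\kappa\in[\lambda/2,L]$ is determined by the past. Given the past, $W$ is centered. Since $h_k/h\in[1/3,1]$, it satisfies both density bounds of Lemma 2 after adjusting constants. In particular, $\mathbb E_k[W^4]\le C$.

We take $w_0\le1/4$ and set
$$a_0=\sqrt{w_0/2},\qquad I_0=[a_0/4,a_0].$$

**Lemma 3.** *The following hold conditionally on the past.*

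*(a) The density of $y$ on $[-1,1]$ is at most $C(1+u)^{-5}$.*

*(b) If $u\ge1$, then $\mathbb P(y\le u/4)+\mathbb E[y_-]\le Cu^{-7}$.*

*(c) We have $\mathbb P(y\ge w_0/(2u))\ge c$. If $u\in I_0$, the density of $y$ is at least $c$ on $[-a_0,a_0]$.*

*(d) Let $u\ge1$. If $F\in C^1(\mathbb R)$ is concave and non-decreasing, and $F''\le-A\le0$ on $[u/4,u]$, then*
$$\mathbb E[F(y)]\le F(u)-c\big(\varepsilon uF'(u)+A/u^2\big).$$

*(e) If $F\in C^2(\mathbb R)$ satisfies $|F''(z)|\le Az^2$ and $|zF'(z)|\le A/\varepsilon$ for all $z$, then*
$$\mathbb E[F(y)]\ge F(u)-CA(1+u^{-4}).$$

*Proof.* The density of $y$ at $z$ is $u\,p_W(u(z-\bar u))$.

(a) This density is bounded for $u\le4$. For $u\ge4$ and $|z|\le1$, use $|z-\bar u|\ge u/4$.

(b) The event $y\le u/4$ requires $|W|\ge u^2/4$, and $y_-\le8W^4/u^7$.

(c) For the first claim, use the event $W\in[w_0/2,w_0]$. For the second, note that $|u(z-\bar u)|\le2a_0^2=w_0$.

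(d) The value $F(y)$ lies below the tangent of $F$ at $\bar u$. When $W\in[-w_0,0]$, the segment $[y,\bar u]$ lies in $[u/4,u]$, so the gap is at least $AW^2/(2u^2)$. Take expectations and use $F(\bar u)\le F(u)-\kappa\varepsilon uF'(u)$.

(e) We have $|F(\bar u)-F(u)|\le2LA$. The first-order Taylor remainder at $\bar u$ is at most
$$\tfrac12A(u+|W|/u)^2W^2/u^2\le A(W^2+W^4/u^4)$$
in absolute value. ∎

Let $G(E)$ be the expected number of iterations $k<\zeta$ in the epoch with $u\in E$. Define
$$m=G((0,\infty)),\qquad g=G(I_0),\qquad\Lambda=\int(1+u)^{-5}\,\mathrm dG.$$
For $F$ bounded and non-negative on $(0,\infty)$, write $\Delta F=\mathbb E_k[F(u')]-F(u)$. Telescoping over these iterations gives
$$\Big|\mathbb E\sum_k\Delta F\Big|=\Big|\mathbb E\sum_k\mathbb E_k[F(u')]-\int F\,\mathrm dG\Big|\le\sup_{u>0}F(u).\tag{3}$$

**Lemma 4.** *Under every repair rule,*
$$\Lambda\le C(1+g),\qquad\int_{u\ge1}u^{-2}\,\mathrm dG\le CM^2(1+g).$$

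*Proof.* For $S\ge1$, let $F(z)=Sz/(S+z)$ for $z\ge0$, and $F(z)=z$ for $z<0$. Then $\Delta F\le S$ always, and
$$F(u')\le F(y)+(S+y_-)\mathbf 1_{\{y\le0\}}.$$
By Lemma 3(b,d), for $u\ge1$,
$$\Delta F\le-c\Big(\frac{\varepsilon uS^2}{(S+u)^2}+\frac{S^2}{u^2(S+u)^3}\Big)+CSu^{-7}.\tag{4}$$

**Large values.** Take $S=1$. Then $\Delta F\le-cu^{-5}$ above some constant $K_0\ge1$. For every $K\ge K_0$, (3) gives
$$A_K:=\int_{u>K}u^{-5}\,\mathrm dG\le C_1\big(1+G((0,K])\big).$$

**Small values.** By Lemma 3(c), a step from $(0,a_0/4)$ leaves that interval with probability at least $c$. By Lemma 3(b), a step from $u>K$ enters it with probability at most $CK^{-2}u^{-5}$. Applying (3) to its indicator gives
$$G((0,a_0/4))\le C_2\big(1+G([a_0/4,K])+K^{-2}A_K\big).$$
Neither $C_1$ nor $C_2$ depends on $K$. Fix $K$ with $C_1C_2K^{-2}\le1/2$. The last two displays then imply
$$\Lambda\le C\big(1+G([a_0/4,K])\big).$$

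**Intermediate values.** Let $t=\min(a_0/8,w_0/(2K))$. From $u\in(a_0,K]$, with probability at least $c$ we have
$$y\in[\bar u-2t,\bar u-t]\subset[a_0/4,u-t].$$
Thus (3) gives $G((a_0,x])\le C(1+G([a_0/4,x-t]))$ for $a_0<x\le K$. Iterating this at most $\lceil K/t\rceil$ times proves the first claim.

For the second claim, take $S=M$. The bracket in (4) is at least $c/(Mu^2)$: use its second term for $u\le M$ and its first term for $u\ge M$. Now (3) gives $\int_{u\ge1}u^{-2}\,\mathrm dG\le CM^2(1+\Lambda)$. ∎

The next lemma counts visits to $I_0$. Here $q$ denotes a collapse rate at the start of the epoch.

**Lemma 5.** *Under every repair rule with $q=q^{\rm restart}$, and under reflection with $q=q^{\rm reflect}$,*
$$qm\le C\big(\sqrt h\,g+\nu^{1/4}\log(1/\nu)\big).\tag{5}$$
*Under reflection or restart, with the corresponding rate,*
$$\sqrt h\,(1+g)\le C\big(qm+\nu^{1/4}\big).\tag{6}$$

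*Proof.* **Proof of (5).** Let $F(z)=M\log(1+z/M)$ for $z\ge0$, and $F(z)=z$ for $z<0$. By Lemma 3(d), for $u\ge1$,
$$\mathbb E_k[F(y)]-F(u)\le-c\Big(\frac{u}{M^3(M+u)}+\frac{M}{u^2(M+u)^2}\Big)\le-\frac{c}{4M^3}.\tag{7}$$
Put $H=M\log(1/\nu)$ and $\bar F=\min(F,H)$. Before collapse we have $u/M\le\nu^{-1/4}$, so $\bar F(u)=F(u)$.

Under any rule, $\bar F(u')\le F(y)+(H+y_-)\mathbf 1_{\{y\le0\}}$, and also $\Delta\bar F\le H$. Together with (7) and Lemma 3(b), this gives, for all $u$,
$$\Delta\bar F\le-cM^{-3}+CH(1+u)^{-5}.$$
By (3) and Lemma 4, $m\le CM^3H(1+g)$. By (2), this proves (5) for $q^{\rm restart}$.

Under reflection, $\bar F(u')\le F(y)+2y_-$. Hence $\Delta\bar F\le-cM^{-3}+Cu^{-7}$ for $u\ge1$. For $u<1$ we have $\mathbb E_k|y|\le C_3/u$, and Jensen's inequality gives $\Delta\bar F\le\psi(u)$, where
$$\psi(u):=\bar F(C_3/u)\mathbf 1_{\{u<1\}}.$$
Apply (3) to $\psi$ and use Lemma 3(a):
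$$\int\psi\,\mathrm dG\le H+C\Lambda\int_0^1M\log\Big(1+\frac{C_3}{Mx}\Big)\mathrm dx\le H+C\Lambda\log M.$$
The last step holds because the integral equals $M\log(1+C_3/M)+C_3\log(1+M/C_3)$. Applying (3) to $\bar F$ and using Lemma 4 now gives
$$m\le CM^3(H+g\log M).$$
By (2), this proves (5) for $q^{\rm reflect}$.

**Proof of (6) under reflection.** Let $F(z)=\int_0^z(1+\varepsilon x^4)^{-1}\mathrm dx$. For $z>0$,
$$\tfrac12\min(z,M)\le F(z)\le\min(z,2M).$$
By Lemma 3(c), $\Delta F\ge c\min(1/u,M)-u$. Therefore, for a small constant $a_1\le a_0$, we have $\Delta F\ge c\psi(u)$ when $u\le a_1$, where now
$$\psi(u):=\min(1/u,M)\mathbf 1_{\{u\le a_1\}}.$$
For $u>a_1$, use $F(|y|)\ge F(y)$ and Lemma 3(e) with $A=4M^{-3}$ to get $\Delta F\ge-CM^{-3}$. Thus (3) yields
$$\int\psi\,\mathrm dG\le C(M+mM^{-3}).$$

On the other hand, for $u\in I_0$, Lemma 3(c) gives
$$\mathbb E_k[\psi(u')]\ge c\int_{1/M}^{a_1}\frac{\mathrm dx}{x}\ge\frac c2\log M,$$
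provided $\bar\varepsilon$ is small. Applying (3) to $\psi$, we obtain
$$g\log M\le C(M+mM^{-3}).\tag{8}$$
Together with (2), this proves (6).

**Proof of (6) under restart.** Put $\Gamma=\nu^{-1/2}/2$ and
$$F(z)=\log(1+\varepsilon z_+^4)-\log(1+\varepsilon z_+^4/\Gamma).$$
This function is non-decreasing and takes values in $[0,\log\Gamma]$.

Within the epoch, $\varepsilon_k/N_k\ge\nu/4$. The scaled restart level $z=\tau_k^\circ/\sqrt h$ therefore satisfies $\varepsilon z^4=(\tau_k^\circ)^4/\nu\ge\Gamma$. So $F(z)\ge\log\frac{1+\Gamma}2\ge\frac12\log\Gamma$, and
$$F(u')\ge F(y)+\tfrac12(\log\Gamma)\mathbf 1_{\{y\le0\}}.$$

We also have $\mathbb E_k[F(y)]\ge F(u)-C\varepsilon$. For $u\ge1$, this is Lemma 3(e) with $A=24\varepsilon$. For $u<1$, it follows from $F(u)\le\varepsilon$.

From $u\in I_0$, the event $y\le0$ has probability at least $c$. Hence (3) gives
$$cg\log\Gamma\le\log\Gamma+C\varepsilon m.$$
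Since $\log\Gamma\asymp\log(1/\nu)$, (6) follows from (2). ∎

## A Proof of Theorem 1

*Proof.* Fix a coordinate. Consider an iteration $k<\zeta$ with $u\in I_0$ that is not the last of its epoch. Put $x=w_0\sqrt h/(4\delta)$, which is at most $a_0$ for small $\bar\varepsilon$.

By Lemma 3(c), $u'\le x$ with probability at least $c\sqrt h$. On this event, either $\zeta=k+1$, or Lemma 3(c) applies again. In the latter case, the next scaled value is at least $w_0/(2x)=2\delta/\sqrt h$ with probability at least $c$, and then $\zeta=k+2$. Therefore
$$\sum_{k\in\text{epoch}}\mathbb P(k<\zeta\le k+2)\ge c\sqrt h\,(g-1).$$

Summed over all epochs, the left side is at most $2$. Since $\sqrt h\le\nu^{1/4}$ and $\nu$ decreases geometrically, we get $\sum_{\rm epochs}\sqrt h\,g\le C$. Sum (5) over the epochs and let $n\to\infty$. ∎

## B Proof of Theorem 2

*Proof.* The function $V=\min(V_{\delta/2},\delta^2/4)$ vanishes at $\boldsymbol\rho_0$ and equals $\delta^2/4$ outside $U_\delta$. By (1) and boundedness, its conditional expected increment before collapse is at most $C\min(1,h_k^2B_k)$. Hence
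$$\mathbb P(\zeta\le n)\le CQ_n,\qquad Q_n:=\mathbb E\sum_{k<\min(n,\zeta)}\min(1,h_k^2B_k).\tag{9}$$

Separate the term $k=0$, and assign every other term to the preceding iteration. Since $h_k$ is non-increasing,
$$Q_n\le h_0^2B_0+\sum_i\sum_{\rm epochs}\mathbb E\sum_{k\in\text{epoch},\,k<\zeta}\min(1,h/u'^2).$$

Scaled restart levels exceed $1$, so $u'<1$ implies $u'=|y|$. By Lemma 3(a), the terms with $u'<1$ contribute, for each coordinate and epoch, at most
$$C\Lambda\int_0^1\min(1,h/x^2)\,\mathrm dx\le C\sqrt h\,\Lambda.$$
By (3), Lemma 4 and (2), the terms with $u'\ge1$ contribute at most
$$h\Big(1+\int_{u\ge1}u^{-2}\,\mathrm dG\Big)\le ChM^2(1+g)\le C\sqrt h\,(1+g).$$
Using Lemma 4, (6), and the geometric decrease of $\nu$, we conclude that
$$Q_n\le h_0^2B_0+C\sum_i\sum_{\rm epochs}\sqrt h\,(1+g)\le C\Big(e_0+\sum_{k<n}q_k\Big).\tag{10}$$
Together with (9), this proves the theorem. ∎

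## C Proof of Theorem 3

*Proof.* Theorem 1 gives $\mathbb E[\zeta]\le C/q$. For small $e_0$, Theorem 2 gives $\mathbb P(\zeta>c/q)\ge1/2$. This proves the formula for $\mathbb E[\zeta]$.

For constant schedules there is only one epoch. Let $g_i$ be the limit of $g$ for coordinate $i$ as $n\to\infty$. Since $\zeta<\infty$ almost surely, (9) and the first inequality in (10) give
$$1\le C\Big(e_0+\sum_i\sqrt h\,g_i\Big).$$
For small $e_0$, some coordinate $i$ therefore has $\sqrt h\,g_i\ge c$.

By Lemma 2, there is a constant $c_1>0$ such that $|N^{-1/2}\sum_nX_i^n|>c_1$ with probability at least $1/2$. This holds at every $\boldsymbol\rho$, including points outside $U_\delta$.

From $u\in I_0$ at a time $k<\zeta$, Lemma 3(c) gives $u'\le c_1\sqrt h/D$ with probability at least $c\sqrt h/D$. Here $c_1\sqrt h/D\le a_0$ for small $\bar\varepsilon$. The following update then changes $\eta_i$ by more than $D$ with probability at least $1/2$.

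The expected number of indices $j\le\zeta$ with $\|\boldsymbol\eta_{j+1}-\boldsymbol\eta_j\|>D$ is thus at least $c/D$. Since $D\ge2\delta$, only $j=\zeta-1$ and $j=\zeta$ can qualify. The claimed probability bound follows. ∎

## D Proof of Theorem 4

*Proof.* (i) Apply Theorem 1, conditionally on the past, to the process started at iteration $k_0$. If it stayed in $U_\delta$ forever with positive probability, the expectation in Theorem 1 would be infinite. Take the union over $k_0$.

(ii) By (10), $\sum_{k<\zeta}\min(1,h_k^2B_k)$ is almost surely finite. Hence so is $\sum_{k<\zeta}h_k^2B_k$.

We use the Robbins–Siegmund theorem [10] in the following form. If non-negative adapted sequences satisfy $\mathbb E_k[Z_{k+1}]\le Z_k-A_k+D_k$, then, almost surely on $\{\sum_kD_k<\infty\}$, the sequence $Z_k$ converges and $\sum_kA_k<\infty$.

Fix $d>0$. Inequality (1) applies for all sufficiently large $k$, because $\tau_k^\circ\to0$ in the case of restart. Apply the theorem to the process stopped at $\zeta$. On $\{\zeta=\infty\}$, it shows that $V_d(\boldsymbol\rho_k)$ converges and $\sum_k\varepsilon_kV_d(\boldsymbol\rho_k)<\infty$. Since $\sum_k\varepsilon_k=\infty$, the limit is zero.

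Taking $d=1,1/2,1/3,\dots$ shows that $\boldsymbol\rho_k\to\boldsymbol\rho^*$ almost surely on $\{\zeta=\infty\}$. Theorem 2 bounds the probability of the complement. ∎

## E Proof of Theorem 5

*Proof.* The asserted statements were derived from Lemma 1 and the claims about $Y$ in Lemma 2. It suffices to verify these for REINFORCE.

Here $J(\boldsymbol\mu,\sigma)=\mathbb E[\Phi(\boldsymbol\mu,\sigma\boldsymbol\xi)]$. Integration by parts gives
$$\nabla_\sigma J=\sigma\,\mathbb E[\operatorname{tr}\nabla_{\boldsymbol z}^2\Phi(\boldsymbol\mu,\sigma\boldsymbol\xi)],$$
which lies in $[-L\sigma,-\lambda\sigma]$ near $(\boldsymbol\mu^*,0)$. As before, $\nabla^2_{\boldsymbol\mu}J$ is negative definite there, and $\nabla_{\boldsymbol\mu}J(\boldsymbol\mu^*,\sigma)=o(\sigma)$. The estimates are unbiased. Because states and returns are bounded, their variance is at most $C/(N\sigma^2)$. The proof of Lemma 1 therefore applies.

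Finally, $Y=(R-b)S$ with $S=\|\boldsymbol\xi\|^2-T$. This variable $S$ has all moments, and its density is bounded above and below on $[-1/2,1/2]$. The event $|S|\le1/2$ bounds $\|\boldsymbol\xi\|$, so the lower density bound in Assumption (C) applies on that event for small $\delta$. These are the properties used in the proof of Lemma 2. ∎
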